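# A short proof of instance-optimal high-precision shadow tomography: An averaged-measurement approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gong and Zhou characterized the number of copies needed to estimate $m$ known observables of a $d$-dimensional state to small $L_p$ error $\varepsilon$. Their characterization uses two Fisher-information quantities, $\Gamma_p$ and $\Gamma_p^{\rm ob}$. We give a short, self-contained proof of their upper and lower bounds, for every $p\in[1,\infty]$ and for adaptive $c$-copy measurements.

We average a given protocol into one single-copy measurement, and only then choose the state that it fails to detect. This replaces the minimax argument and the analysis of nuisance parameters by a comparison of two states.

The proof also gives more. The lower bound $\Omega(\Gamma_p^{\rm ob}/(c\varepsilon^2))$ holds whenever $\Gamma_p^{\rm ob}/\varepsilon^2\ge432d^2$, a range that contains the one previously known for general observables and does not depend on $c$. A short additional argument extends the bound $\Omega(\Gamma_p/(c\varepsilon^2))$ at high precision from unbiased, kurtosis-bounded estimators to all estimators.

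## 1 Introduction

Shadow tomography [2] is the task of predicting many expectation values of an unknown quantum state. When only a few copies can be measured together, its cost depends strongly on the observables. Chen, Gong and Zhou [1] determined this dependence at high precision. The cost is governed by the inverse Fisher information of the best single-copy measurement at the least favorable state.

The longest part of their proof is the lower bound. It first constructs a distribution of alternative states that is hard for every measurement. It must then control the components of those states that the observables do not see, both to keep the states positive and to bound the higher-order terms of a $c$-copy measurement. This suggests the following question:

> *Can the characterization be proved by comparing just two states?*

We show that it can, if the second state is allowed to depend on the protocol. The resulting argument treats all $c$ and all sets of observables together. We assume no result of [1]. Beyond elementary inequalities, we use only the three textbook facts in Section 6.1.

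## 2 Results

### 2.1 Three problems: estimation and distinguishing

Let $\mathcal V$ be the real space of traceless Hermitian $d\times d$ matrices, and let $O_1,\dots,O_m\in\mathcal V$ be linearly independent. Write $o(X)=(\operatorname{tr}O_iX)_{i=1}^m$. Fix $p,q\in[1,\infty]$ with $1/p+1/q=1$. Matrix norms are Schatten norms. Unless stated otherwise, a protocol must succeed with probability at least $0.99$ on every instance.

**Problem 1 (Shadow estimation).** From $N$ copies of an unknown state $\rho$, output $\hat o$ with $\|\hat o-o(\rho)\|_p<\varepsilon$.

**Problem 2 (Oblivious estimation).** Measure $N$ copies of an unknown state $\rho$. Then receive $\alpha\in\mathbb R^m$ with $\|\alpha\|_q\le1$, and estimate $\alpha\cdot o(\rho)$ with error less than $\varepsilon$.

**Problem 3 (Oblivious distinguishing).** A reference state $\rho$ is known. An unknown $\Delta\in\mathcal V$ satisfies $\rho+\Delta\succeq0$ and $\|o(\Delta)\|_p=3\varepsilon$. Measure $N$ copies of a state that is equally likely to be $\rho$ or $\rho+\Delta$. Then receive $\Delta$, and decide which state was measured.

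A solution of Problem 1 solves Problem 2, by Hölder's inequality. A solution of Problem 2 solves Problem 3, by choosing $\alpha$ with $\alpha\cdot o(\Delta)=3\varepsilon$.

Ref. [1] lists three more problems. Two of them are Problems 1 and 2 with a known vector subtracted from $o(\rho)$. The third is Problem 3 with $\Delta$ never revealed, so it inherits our lower bounds for Problem 3.

For a full-rank state $\rho$ and a POVM $M=\{M_x\}$, define

$$
I_{\rho,M}(X)=\sum_x\frac{(\operatorname{tr}M_xX)^2}{\operatorname{tr}M_x\rho},
\qquad
v_{\rho,M}(\alpha)=\sup_{\Delta\in\mathcal V}\frac{(\alpha\cdot o(\Delta))^2}{I_{\rho,M}(\Delta)},
\tag{2.1}
$$

with $0/0=0$. We write $v_{\rho,M}(i)$ when $\alpha$ is the $i$-th standard basis vector. Set

$$
\Gamma_p^{\rm ob}=\sup_{\rho\succ0}\inf_M\max_{\|\alpha\|_q\le1}v_{\rho,M}(\alpha),
\qquad
\Gamma_p=\sup_{\rho\succ0}\inf_M\Big\|\Big(\sqrt{v_{\rho,M}(i)}\Big)_{i=1}^m\Big\|_p^2,
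\tag{2.2}
$$

where $M$ ranges over single-copy POVMs.

These are the quantities of [1]. Indeed, choose coordinates on $\mathcal V$ whose first $m$ entries, indexed by $A$, are $o(\Delta)$. The matrix of the form $I_{\rho,M}$ is then the Fisher information matrix $I$. The identity $b^\top I^{-1}b=\sup_z(b\cdot z)^2/z^\top Iz$ gives $v_{\rho,M}(\alpha)=\alpha^\top(I^{-1})_{AA}\alpha$. Singular matrices play no role (Section 6.2).

### 2.2 Oblivious estimation

To state the thresholds of [1], take any $Q_1,\dots,Q_m\in\mathcal V$ with $\operatorname{tr}O_iQ_a=d\delta_{ia}$, and put

$$
\eta^{\rm ob}=\frac1{12\sqrt{2d(d+1)}\,\big\|(\|Q_a\|_2)_a\big\|_q},
\qquad
\eta_{\rm comp}=\frac1{6\big\|(\|Q_a\|_\infty)_a\big\|_q}.
$$

**Theorem 2.1 (Oblivious estimation and distinguishing).**

**(a)** Problems 2 and 3 can be solved with $O(d^3+\Gamma_p^{\rm ob}/\varepsilon^2)$ single-copy measurements.

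**(b)** With adaptive $c$-copy measurements, each of Problems 1–3 requires

$$
N\ge\frac{\Gamma_p^{\rm ob}}{2000\,c\,\varepsilon^2}
$$

under either of the following conditions:

- **(i)** $\Gamma_p^{\rm ob}/\varepsilon^2\ge432d^2$. This holds in particular when $\varepsilon\le\eta^{\rm ob}$.
- **(ii)** $m=d^2-1$ and $\varepsilon\le\eta_{\rm comp}$, and, if $c>1$, also $\varepsilon\le6\eta_{\rm comp}^2/\sqrt{\Gamma_p^{\rm ob}}$.

### 2.3 Shadow estimation in the $p$-norm

An unbiased estimator is *$\kappa$-kurtosis-bounded* if each of its scalar errors $e$ satisfies $\mathbb Ee^4\le\kappa(\mathbb Ee^2)^2<\infty$.

**Theorem 2.2 (Shadow estimation).** Let $\varepsilon>0$.

**(a)** Problem 1 can be solved with $O(d^3+\min\{p,\log 2m\}\,\Gamma_p/\varepsilon^2)$ single-copy measurements.

**(b)** Suppose an adaptive $c$-copy protocol has an unbiased, $\kappa$-kurtosis-bounded estimator and failure probability at most $\delta<1/\kappa$. Put $\lambda=1-\sqrt{\kappa\delta}$. Then

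$$
cN\varepsilon^2\ge
\begin{cases}
\lambda\,\Gamma_p&\text{for Problem 1 with }p\ge2,\\
(\lambda^3/\kappa)\,\Gamma_p&\text{for Problem 1 with }p<2,\\
\lambda\,\Gamma_p^{\rm ob}&\text{for Problem 2.}
\end{cases}
$$

These two theorems contain Theorems 2.1–2.4 of [1], including the explicit thresholds and constants of their formal versions. The $c$-copy thresholds in [1] are more restrictive than ours and decay as $1/c$. Since $v_{\rho,M}$ is convex and even in $\alpha$, we have $\Gamma_\infty^{\rm ob}=\Gamma_\infty$, so Corollary 2.5 of [1] follows too.

For general estimators and $p<\infty$, Ref. [1] leaves a gap between $\Gamma_p^{\rm ob}$ and $\Gamma_p$. The next result closes it. It is not used in proving the two theorems above.

**Theorem 2.3 (Arbitrary estimators).** Every adaptive $c$-copy protocol for Problem 1 satisfies $cN+d^3=\Omega(\Gamma_p/\varepsilon^2)$.

Thus, once $\Gamma_p/\varepsilon^2$ exceeds a suitable constant times $d^3$, the single-copy sample complexity is $\Theta(\Gamma_p/\varepsilon^2)$ for each fixed $p<\infty$. Uniformly in $p$, it is $\tilde\Theta(\Gamma_p/\varepsilon^2)$.

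## 3 Technical overview

**Averaging the protocol.** Fix a protocol and a reference state $\rho$. Placing one input copy in a random slot, and $\rho$ in the other slots, turns the protocol into a single-copy POVM $G$. To first order, the protocol's information about a perturbation $\Delta$ is at most $cN\,I_{\rho,G}(\Delta)$. Since $G$ does not depend on $\Delta$, the definition of $\Gamma_p^{\rm ob}$ directly supplies a hard $\Delta$. No prior or minimax theorem is needed.

**The threshold.** We choose $\Delta$ to be hard for an equal mixture of $G$ and the Haar measurement. The Haar measurement has information at least $\|\Delta\|_2^2/3$ at every state, so

$$
\|\Delta\|_2^2=O(\varepsilon^2/\Gamma_p^{\rm ob}).
$$

This one inequality keeps $\rho+\Delta$ positive and bounds all higher-order terms. It replaces the changes of dual basis, the Schur complements and the limit over nearly optimal measurements in [1, Section 7].

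**Two-step estimation.** Coarse tomography yields a state $\sigma$ with $\rho\preceq3\sigma$. The estimator that is optimal at $\sigma$ is unbiased everywhere, and this operator inequality bounds its variance at $\rho$.

## 4 Outlook

**The intermediate regime.** The oblivious lower bound applies once $\Gamma_p^{\rm ob}/\varepsilon^2$ is of order $d^2$, while the algorithm spends order $d^3$ copies on tomography. We do not know whether the single-copy characterization holds throughout the range in between.

**The logarithm.** For $p=\infty$, a factor $\log 2m$ separates the bounds. It would be useful to determine, for each set of observables, how much of it is needed.

## 5 Related works

**The original proof.** Several ingredients come from [1]: mixing the reference state with $\mathbb 1/d$, mixing a measurement with the Haar measurement, expanding $(\rho+\Delta)^{\otimes c}$, the kurtosis estimates, and the two-step algorithm. The averaged measurement also appears there, in the Cramér–Rao bound for unbiased estimators. Our main changes are to use it for distinguishing, and to read off the size of $\Delta$ from its Haar information.

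**Adaptive experiments.** Choosing the alternative against a procedure's average design is a standard idea in sequential testing and bandit lower bounds [3, 4]. The likelihood-ratio step in Lemma 7.2 is a variant of the martingale technique of [5, 6]. Theorem 2.3 uses coordinate-wise testing in the manner of Assouad [16], with a Gaussian prior as in [15, 13].

**Tomography and metrology.** Lemma 6.1(c) is the classical-shadow variance bound of [7] in dual form. The tomography estimate in Lemma 9.1 is from [8]. Two-step estimation is standard in metrology [9], and the estimator in Lemma 9.2 is the optimal dual frame [10, 11]. Kwon, Lie and Jiang [12] relate inverse Fisher information to the sample complexity of maximum-likelihood estimation. Refs. [13, 14] use Fisher information to prove lower bounds for state tomography with few-copy measurements.

## 6 Preliminaries

### 6.1 Standard facts

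**Haar moments** [17]. For a uniformly random unit vector $\psi\in\mathbb C^d$,

$$
\mathbb E\,|\psi\rangle\langle\psi|^{\otimes k}=\frac{\sum_{\pi\in S_k}\pi}{d(d+1)\cdots(d+k-1)},
\tag{6.1}
$$

where $\pi$ permutes the tensor factors. The Haar measurement is $H=\{d\,|\psi\rangle\langle\psi|\,\mathrm d\psi\}$.

**Nets** [18]. There is a set of at most $9^{2d}$ unit vectors $w$ such that $\|X\|_\infty\le2\max_w|\langle w|X|w\rangle|$ for every Hermitian $X$.

**Bernstein's inequality** [18]. Suppose $\mathbb E|Y|^k\le2^kk!$ for all integers $k\ge1$. For $0<t\le1$, the mean of $n$ independent copies of $Y$ deviates from $\mathbb EY$ by more than $t$ with probability at most $2e^{-\Omega(nt^2)}$.

### 6.2 Fisher information

Zero POVM elements are discarded, and sums over continuous outcomes are read as integrals. A *mixture* of POVMs picks one at random and reports both the choice and the outcome. Its Fisher information is the corresponding average. We write $\frac12G\oplus\frac12H$ for an equal mixture.

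**Lemma 6.1.** Let $\rho,\sigma$ be full-rank states and $M$ a POVM.

- **(a)** If $\rho\succeq\sigma/2$, then $I_{\rho,M}\le2I_{\sigma,M}$.
- **(b)** $I_{\rho,M}(X)\le\operatorname{tr}(X\rho^{-1}X)$ for Hermitian $X$.
- **(c)** $I_{\rho,H}(\Delta)\ge\|\Delta\|_2^2/3$ for $\Delta\in\mathcal V$.

*Proof.* For (a), compare denominators. For (b), Cauchy–Schwarz applied to $\rho^{1/2}M_x^{1/2}$ and $\rho^{-1/2}XM_x^{1/2}$ gives

$$
(\operatorname{tr}M_xX)^2\le\operatorname{tr}(M_x\rho)\operatorname{tr}(M_xX\rho^{-1}X).
$$

Divide by $\operatorname{tr}M_x\rho$ and sum over $x$.

For (c), let $\Delta\ne0$ and write $\langle X\rangle=\langle\psi|X|\psi\rangle$. Cauchy–Schwarz and (6.1) give

$$
I_{\rho,H}(\Delta)=d\,\mathbb E\frac{\langle\Delta\rangle^2}{\langle\rho\rangle}
\ge\frac{d\,(\mathbb E\langle\Delta\rangle^2)^2}{\mathbb E[\langle\Delta\rangle^2\langle\rho\rangle]}
=\frac{d+2}{d+1}\cdot\frac{\|\Delta\|_2^4}{\|\Delta\|_2^2+2\operatorname{tr}\rho\Delta^2}
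\ge\frac{\|\Delta\|_2^2}3.\qquad\square
$$

By (b) and (c), both quantities in (2.2) are positive and finite. Mixing $H$ into $M$ with a small weight $t$ makes $I_{\rho,M}$ positive definite on $\mathcal V$, and multiplies $v_{\rho,M}$ by at most $1/(1-t)$. The infima in (2.2) may therefore be restricted to such measurements.

### 6.3 Adaptive protocols

A $c$-copy protocol has $N/c$ rounds. After a history $u$ of outcomes, it applies a POVM $F^u=\{F^u_x\}$ to $c$ fresh copies. All internal randomness is counted as part of the outcomes. We write $P_\rho$ for the law of the transcript on input $\rho$. Sums over $u$ range over nonterminal histories, so $\sum_uP_\rho(u)=N/c$.

## 7 Lower bounds for distinguishing

### 7.1 The averaged measurement

Fix a protocol and a full-rank state $\rho$. Let $X^{(j)}$ be the $c$-fold tensor product with $X$ in position $j$ and $\rho$ elsewhere. For $\Delta\in\mathcal V$, put $D=\sum_{j=1}^c\Delta^{(j)}$. Abbreviate $I_u=I_{\rho^{\otimes c},F^u}$.

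Define a single-copy POVM $G_\rho$ as follows. Place the input in a uniformly random one of the $N$ slots, and fill the other slots with $\rho$. Run the protocol until the input has been measured. Report the history $u$ before that round, the position $j$ of the input within the round, and the outcome $x$. Thus

$$
\operatorname{tr}\big((G_\rho)_{u,j,x}X\big)=\frac1NP_\rho(u)\operatorname{tr}\big(F^u_xX^{(j)}\big).
$$

**Lemma 7.1.** For every $\Delta\in\mathcal V$, we have $\sum_uP_\rho(u)\,I_u(D)\le cN\,I_{\rho,G_\rho}(\Delta)$.

*Proof.* By definition, $N\,I_{\rho,G_\rho}(\Delta)=\sum_uP_\rho(u)\sum_jI_u(\Delta^{(j)})$. By Cauchy–Schwarz, $I_u(D)\le c\sum_jI_u(\Delta^{(j)})$. $\square$

**Lemma 7.2 (Two-state inequality).** Suppose $\rho+\Delta$ is a state, and let $r=\operatorname{tr}(\Delta\rho^{-1}\Delta)$. Every event $E$ satisfies

$$
P_\rho(E)\le3P_{\rho+\Delta}(E)+16cN\big(I_{\rho,G_\rho}(\Delta)+r^2\big).
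$$

If $c=1$, the term $r^2$ may be omitted.

*Proof.* Write $(\rho+\Delta)^{\otimes c}=\rho^{\otimes c}+D+R$. If $c=1$, then $R=0$ and no term $r^2$ arises below. Otherwise we may assume $cr\le1$, because $cr>1$ implies $cNr^2>1$ and the claim is trivial.

The remainder $R$ is the sum of the tensor products that have $\Delta$ in at least two positions and $\rho$ elsewhere. These products are orthogonal for the form $\operatorname{tr}(X(\rho^{\otimes c})^{-1}Y)$, since a position where two of them differ contributes the factor $\operatorname{tr}\Delta=0$. Lemma 6.1(b), applied to $\rho^{\otimes c}$, gives

$$
I_u(R)\le\sum_{k\ge2}\binom ckr^k\le\sum_{k\ge2}\frac{(cr)^k}{k!}\le(cr)^2.
$$

The likelihood ratio of $P_{\rho+\Delta}$ to $P_\rho$ is $L=\prod_t(1+\xi_t)$, where

$$
\xi_t=\frac{\operatorname{tr}F^u_x(D+R)}{\operatorname{tr}F^u_x\rho^{\otimes c}}
$$

for the history $u$ and outcome $x$ of round $t$. Under $P_\rho$, the mean of $\xi_t$ given $u$ is $\operatorname{tr}(D+R)=0$. Using this, the inequality $I_u(D+R)\le2I_u(D)+2I_u(R)$, and Lemma 7.1, we obtain

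$$
S:=\mathbb E\Big(\sum_t\xi_t\Big)^2=\mathbb E\sum_t\xi_t^2=\sum_uP_\rho(u)\,I_u(D+R)\le2cN\big(I_{\rho,G_\rho}(\Delta)+r^2\big).
$$

By Markov's inequality, outside an event of $P_\rho$-probability at most $8S$, both $(\sum_t\xi_t)^2$ and $\sum_t\xi_t^2$ are at most $1/4$. In that case every $|\xi_t|\le1/2$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, it follows that $L\ge e^{-3/4}>1/3$. Hence $P_\rho(E)\le3P_{\rho+\Delta}(E)+8S$. $\square$

### 7.2 Choosing the alternative

*Proof of Theorem 2.1(b).* It suffices to treat Problem 3. Put $n=\Gamma_p^{\rm ob}/\varepsilon^2$. Choose a full-rank state $\sigma$ with

$$
\inf_M\max_{\|\alpha\|_q\le1}v_{\sigma,M}(\alpha)>\Gamma_p^{\rm ob}/2,
$$

and take $\rho=\frac12(\sigma+\mathbb 1/d)$ as the reference state. Given a protocol for this reference, let $M=\frac12G_\rho\oplus\frac12H$.

By (2.1) and Hölder's inequality, some $\Delta\in\mathcal V$ satisfies $\|o(\Delta)\|_p^2>\frac12\Gamma_p^{\rm ob}I_{\sigma,M}(\Delta)$. Rescale it so that $\|o(\Delta)\|_p=3\varepsilon$. Then $I_{\sigma,M}(\Delta)\le18/n$, and Lemma 6.1(a,c) gives

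$$
I_{\rho,G_\rho}(\Delta)+\|\Delta\|_2^2\le2I_{\sigma,G_\rho}(\Delta)+3I_{\sigma,H}(\Delta)\le6I_{\sigma,M}(\Delta)\le\frac{108}n.
\tag{7.1}
$$

Because $\rho\succeq\mathbb 1/(2d)$, we have $r\le2d\|\Delta\|_2^2$, and $\rho+\Delta$ is a state whenever $\|\Delta\|_\infty\le1/(2d)$.

- Under (i), Eq. (7.1) gives $\|\Delta\|_2\le1/(2d)$. So $\rho+\Delta$ is a state and $r^2\le\|\Delta\|_2^2$.
- Under (ii), $\Delta=\frac1d\sum_ao_a(\Delta)Q_a$, so Hölder's inequality gives $\|\Delta\|_\infty\le\varepsilon/(2d\eta_{\rm comp})$. Again $\rho+\Delta$ is a state. If $c>1$, we also have $r\le2d^2\|\Delta\|_\infty^2\le\varepsilon^2/(2\eta_{\rm comp}^2)\le3/\sqrt n$.

In either case, the last term of Lemma 7.2 is at most $16cN\cdot117/n$.

Let $E$ be the event that the protocol, when told $\Delta$, answers "$\rho$". Its two error probabilities sum to at most $0.02$. Therefore

$$
0.94\le P_\rho(E)-3P_{\rho+\Delta}(E)\le1872\,cN/n,
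$$

which gives $N\ge n/(2000c)$.

Finally, we check that $\varepsilon\le\eta^{\rm ob}$ implies (i). Lemma 6.1(b), at the state $\mathbb 1/d$ and in the direction $Q_1/d$, shows that $\Gamma_p^{\rm ob}\ge d/\|Q_1\|_2^2$. The condition $\varepsilon\le\eta^{\rm ob}$ gives $\varepsilon^{-2}\ge288d(d+1)\|Q_1\|_2^2$. Hence $n\ge288d^2(d+1)\ge432d^2$. $\square$

## 8 Lower bounds for estimation

### 8.1 Unbiased estimators with bounded kurtosis

*Proof of Theorem 2.2(b).* Fix a full-rank $\rho$ and take expectations under $P_\rho$. Let $\hat o_\alpha$ be an unbiased estimator of $\alpha\cdot o$, and put $e=\hat o_\alpha-\alpha\cdot o(\rho)$.

For $\Delta\in\mathcal V$ and small $z$, the likelihood ratio of $P_{\rho+z\Delta}$ to $P_\rho$ is a polynomial in $z$ with bounded coefficients. Its linear coefficient is

$$
Z=\sum_t\frac{\operatorname{tr}F^u_xD}{\operatorname{tr}F^u_x\rho^{\otimes c}}.
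$$

Unbiasedness gives $\mathbb E[eZ]=\alpha\cdot o(\Delta)$. The summands of $Z$ have conditional mean zero, so Lemma 7.1 gives $\mathbb EZ^2\le cN\,I_{\rho,G_\rho}(\Delta)$. Cauchy–Schwarz now yields the Cramér–Rao bound

$$
v_{\rho,G_\rho}(\alpha)\le cN\,s^2,\qquad s:=\sqrt{\mathbb Ee^2}.
\tag{8.1}
$$

Let $W$ be the success event. By Cauchy–Schwarz, $\mathbb E[e^21_{W^c}]\le\sqrt{\kappa\delta}\,s^2$. Together with Hölder's inequality, this gives

$$
\lambda s^2\le\mathbb E[e^21_W]\le\mathbb E[|e|1_W]^{2/3}(\kappa s^4)^{1/3}.
\tag{8.2}
$$

For Problem 2, the first inequality gives $\lambda s^2\le\varepsilon^2$ whenever $\|\alpha\|_q\le1$.

For Problem 1, apply (8.2) to each coordinate, and now write $e=(e_i)_i$ and $s=(s_i)_i$. Jensen's inequality for the norms $\|\cdot\|_{p/2}$ and $\|\cdot\|_p$ gives, respectively,

$$
\lambda\|s\|_p^2\le\mathbb E\big[\|e\|_p^21_W\big]\le\varepsilon^2\quad(p\ge2),
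\qquad
\sqrt{\lambda^3/\kappa}\,\|s\|_p\le\mathbb E\big[\|e\|_p1_W\big]\le\varepsilon\quad(p\ge1).
$$

Substitute these bounds into (8.1). The measurement $G_\rho$ does not depend on $\alpha$, so it is admissible in the infima of (2.2). Taking the supremum over $\rho$ proves all three claims. $\square$

### 8.2 Extension to arbitrary estimators

We repeat the argument of Section 7.2 with a random reference state, one coordinate at a time.

*Proof of Theorem 2.3.* Put $T=cN+d^3$. Choose a full-rank $\sigma$ at which the infimum defining $\Gamma_p$ is at least $\Gamma_p/2$. Let

$$
\rho=\tfrac12(\sigma+\mathbb 1/d)+\tau X,
$$

where $X$ is a standard Gaussian on $\mathcal V$ with the Hilbert–Schmidt inner product.

Each $\langle w|X|w\rangle$ is a centered Gaussian of variance at most one. A union bound over the net of Section 6.1 therefore allows us to fix $\tau=\Theta(d^{-3/2})$ so that the event $\mathcal A=\{\|\tau X\|_\infty\le1/(4d)\}$ has probability at least $0.99$. On $\mathcal A$, the matrix $\rho$ is a state and $\rho\succeq\sigma/2+\mathbb 1/(4d)$.

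Let $G$ be the mixture of the $G_\rho$ under the law of $\rho$ given $\mathcal A$, and let $M=\frac12G\oplus\frac12H$. For a small absolute constant $0<\beta\le1/96$, define $h_i=\sqrt{\beta\,v_{\sigma,M}(i)/T}$. Then $\|h\|_p^2\ge\beta\Gamma_p/(2T)$.

Fix $i$. By (2.1), there is a $\Delta\in\mathcal V$ with $o_i(\Delta)=h_i$ and $I_{\sigma,M}(\Delta)=\beta/T$. As in (7.1),

$$
\mathbb E\big[I_{\rho,G_\rho}(\Delta)\mid\mathcal A\big]+\|\Delta\|_2^2\le6\beta/T.
$$

In particular, $\|\Delta\|_2\le1/(4d)$. So on $\mathcal A$, the matrix $\rho+\Delta$ is a state and $r\le4d\|\Delta\|_2^2\le\|\Delta\|_2$.

For a state $\omega$, let $b(\omega)=P_\omega\big(|\hat o_i-o_i(\omega)|\ge h_i/2\big)$, and set $b=0$ on other matrices. Apply Lemma 7.2 to the event $\{|\hat o_i-o_i(\rho)|<h_i/2\}$ and integrate over $\mathcal A$. This gives

$$
0.99\le\mathbb E\,b(\rho)+3\,\mathbb E\,b(\rho+\Delta)+96\beta.
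$$

By Pinsker's inequality, the Gaussian laws of $\rho$ and $\rho+\Delta$ have total variation distance at most $\|\Delta\|_2/(2\tau)$. This is $O(\sqrt\beta)$, because $T\ge d^3$. For small enough $\beta$, we conclude that $\mathbb E\,b(\rho)\ge0.21$.

Let $W$ be the event that $\rho$ is a state and the protocol succeeds on it, and let $e=\hat o-o(\rho)$. With probability at least $0.2$, both $W$ and $|e_i|\ge h_i/2$ hold. Thus $h_i\le10\,\mathbb E[|e_i|1_W]$ for every $i$, and Jensen's inequality gives $\|h\|_p\le10\varepsilon$. Hence $T\ge\beta\Gamma_p/(200\varepsilon^2)$. $\square$

## 9 An optimal estimator

### 9.1 Finding a dominating state

**Lemma 9.1.** From Haar measurements on $O(d^3)$ copies of any state $\rho$, one can find, with probability at least $0.999$, a full-rank state $\sigma$ with $\rho\preceq3\sigma$.

*Proof.* Let $\hat\rho$ be the average of $(d+1)|\psi\rangle\langle\psi|-\mathbb 1$ over $N_0$ outcomes $\psi$. It has trace one, and its mean is $\rho$ by (6.1).

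For a unit vector $w$ and an outcome $\psi$, put $Y=(d+1)|\langle w|\psi\rangle|^2$. Apply (6.1) to $|w\rangle\langle w|^{\otimes k}\otimes\rho$. Each permutation contributes at most one, so

$$
\mathbb EY^k\le\frac{d(d+1)^k(k+1)!}{d(d+1)\cdots(d+k)}\le2^kk!.
$$

Bernstein's inequality with $t=1/(2d)$ and a union bound over the net give

$$
\Pr\big[\|\hat\rho-\rho\|_\infty>1/d\big]\le2\cdot9^{2d}e^{-\Omega(N_0/d^2)}.
$$

This is at most $0.001$ for some $N_0=O(d^3)$. Outside this event, $\sigma=\frac13(\hat\rho+\frac2d\mathbb 1)$ has trace one and satisfies $3\sigma\succeq\rho+\mathbb 1/d$. $\square$

### 9.2 The local estimator

**Lemma 9.2.** Suppose $I_{\sigma,M}$ is positive definite on $\mathcal V$. For every $\alpha$, there is a function $f_\alpha$ of the outcome of $M$ that has mean $\alpha\cdot o(\rho)$ and variance at most $3v_{\sigma,M}(\alpha)$ on every state $\rho\preceq3\sigma$.

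*Proof.* Let $\langle\cdot,\cdot\rangle$ be the inner product on $\mathcal V$ with quadratic form $I_{\sigma,M}$. Choose $\Delta_\alpha$ with $\langle\Delta_\alpha,\Delta\rangle=\alpha\cdot o(\Delta)$ for all $\Delta\in\mathcal V$. Then $I_{\sigma,M}(\Delta_\alpha)=v_{\sigma,M}(\alpha)$.

Put $g(x)=\operatorname{tr}(M_x\Delta_\alpha)/\operatorname{tr}(M_x\sigma)$. Since $\mathbb E_\sigma g=\operatorname{tr}\Delta_\alpha=0$, we have

$$
\mathbb E_\rho g=\langle\Delta_\alpha,\rho-\sigma\rangle=\alpha\cdot o(\rho-\sigma),
\qquad
\mathbb E_\rho g^2\le3\,\mathbb E_\sigma g^2=3v_{\sigma,M}(\alpha).
$$

Take $f_\alpha=g+\alpha\cdot o(\sigma)$. $\square$

### 9.3 Algorithm and sample complexity

*Proof of Theorems 2.1(a) and 2.2(a).* Obtain $\sigma$ from Lemma 9.1, and answer arbitrarily if it is not positive definite. We condition on the success of that lemma. Choose $M$ with $I_{\sigma,M}$ positive definite, attaining the relevant infimum in (2.2) at $\sigma$ within a factor of two. Measure all remaining copies with $M$.

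*Oblivious estimation.* When $\alpha$ is revealed, average $f_\alpha$ over the stored outcomes. Each term has variance at most $6\Gamma_p^{\rm ob}$. By Chebyshev's inequality, $\lceil1000\,\Gamma_p^{\rm ob}/\varepsilon^2\rceil$ outcomes suffice.

*Shadow estimation.* Let $f_i$ be the estimator of coordinate $i$, and put $s_i=\sqrt{3v_{\sigma,M}(i)}$. Then $\|s\|_p^2\le6\Gamma_p$. Split the outcomes into an odd number $K$ of batches of size $B$, and output the median of the batch means of each $f_i$.

If the error $e_i$ of a median exceeds some level, so do the errors of at least half of the batch means. Chebyshev's inequality and a union bound over subsets of batches give, for $t\ge1$,

$$
\Pr\big[|e_i|>2ts_i/\sqrt B\big]\le2^K(4t^2)^{-K/2}=t^{-K}.
\tag{9.1}
$$

Taking $t=2$ and $K=O(\log2m)$, a union bound over $i$ gives $\|e\|_p\le4\|s\|_p/\sqrt B$ with probability at least $0.995$.

If $p<\infty$, we may instead take the least odd $K\ge2p$. Integrating (9.1) gives $\mathbb E|e_i|^p\le2(2s_i/\sqrt B)^p$. Markov's inequality then gives $\|e\|_p=O(\|s\|_p/\sqrt B)$ with probability at least $0.995$.

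In both cases $B=O(1+\Gamma_p/\varepsilon^2)$ suffices. Using the smaller $K$, and noting that $\log2m=O(d^3)$, we obtain the stated number of copies. $\square$

## 10 Example: Pauli observables

Let $d$ be a power of two, and let the $O_i$ be the $m=d^2-1$ traceless Pauli operators.

**Corollary 10.1.** For $p\ge2$, we have $d+1\le\Gamma_p^{\rm ob}\le3d$. For all $p$, we have $(d+1)m^{2/p}\le\Gamma_p\le3d\,m^{2/p}$.

*Proof.* Since $\|o(\Delta)\|_2^2=d\|\Delta\|_2^2$, Lemma 6.1(c) gives $v_{\rho,H}(\alpha)\le3d\|\alpha\|_2^2$. This proves the upper bounds.

For the lower bounds, take $\rho=\mathbb 1/d$ and any $M$, and put $a_i=I_{\rho,M}(O_i/d)$. Then $v_{\rho,M}(i)\ge1/a_i$. As in [9, 1],

$$
\sum_ia_i=\sum_x\frac{d\operatorname{tr}M_x^2-(\operatorname{tr}M_x)^2}{d\operatorname{tr}M_x}\le d-1.
$$

So the mean of the $a_i$ is at most $1/(d+1)$. This gives $\max_iv_{\rho,M}(i)\ge d+1$. For finite $p$, convexity gives $\sum_ia_i^{-p/2}\ge m(d+1)^{p/2}$. $\square$

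For $p=\infty$, Theorem 2.1 therefore gives $N=\Omega(d/(c\varepsilon^2))$ whenever $\varepsilon\le1/(21\sqrt d)$. On the other hand, two-copy measurements solve this problem with $\varepsilon^{-4}$ copies, up to factors polylogarithmic in $d$ and $1/\varepsilon$ [6]. Taking $\varepsilon^{-2}$ of order $d^{1-\gamma}$ shows that the $d^2$ in condition (i) cannot be replaced by $d^{2-\gamma}$ for any fixed $\gamma\in(0,1)$.
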